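# Online Simple Knapsack with Unknown Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Online Simple Knapsack problem, items arrive one at a time, and each must be packed into a unit knapsack or rejected for good. Gehnen, Lotze and Rossmanith made this problem competitive by announcing a prediction for every item, together with bounds on the error. If every size lies between $\alpha$ and $\beta$ times its prediction and both factors are known, the best deterministic competitive ratio lies between $r$ and $r+1$, where $r=\beta/\alpha$.

We ask how much of this guarantee a deterministic algorithm can keep when the predictions are announced but the error bounds are partly or fully withheld.

The answer depends on what is withheld. Let $\varphi$ be the golden ratio. If only $\beta$ is known, the ratio $r+\varphi$ can be attained for all $r$ at once, and no smaller additive constant can. If only $r$ is known, the optimal ratio lies between $4^{1/5}r$ and $4^{1/5}r+1$ for every $r\ge 4^{4/5}$. If nothing is known, $\varphi r+1$ can be attained, and no smaller leading coefficient can. If only $\alpha$ is known, every leading coefficient above 1 can be attained, but 1 cannot. In this last case, even a known bound $R\ge r$ leaves an additive loss of $\sqrt{R/e}+O(1)$ over $r$, which is tight.

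**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online problem, Simple Knapsack, Bounded predictions, Distortion-oblivious algorithms, Lower bounds

## 1 Introduction

The Online Simple Knapsack problem is a basic example of an online problem without a competitive deterministic algorithm [9]. An algorithm sees a sequence of items of size at most 1 and decides immediately and irrevocably whether to put each of them into a knapsack of capacity 1. Its gain is the total size that it packs. Its *competitive ratio* is the worst quotient of the optimal gain and its own gain.

Two items suffice to defeat every deterministic algorithm. If a tiny first item is rejected, the sequence ends. If it is packed, an item of size 1 follows. Bounded ratios become possible if the algorithm may remove items [8], use randomness or advice [5], or consult predictions [7, 10].

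In the model of *bounded predictions*, studied by Gehnen, Lotze and Rossmanith [7], an algorithm receives two kinds of information: an estimate for every item, and a guarantee on how wrong the estimates can be. The second kind may be much harder to obtain. A carrier loading a truck has a list of declared weights, but rarely knows the largest error on the list. It may know only that customers never overstate a weight, or only that they never understate one.

Gehnen, Lotze and Rossmanith argue that the error bound is valuable, since their algorithms change with it. This leaves open whether a single algorithm could do about as well without it. We prove lower bounds that determine how far their result can be strengthened in this direction, and we give matching algorithms.

## 2 Problem Definitions and Notation

Throughout, all algorithms are deterministic, $\varphi=(1+\sqrt5)/2\approx1.618$ and $\kappa=4^{1/5}\approx1.320$.

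▶ **Definition 1** (Online Simple Knapsack with unknown error bounds). *An instance consists of positive* predictions *$P=(p_1,\dots,p_n)$,* sizes *$x_1,\dots,x_n\in(0,1]$, and factors $0<\alpha\le\beta$ such that*
$$\alpha p_i\le x_i\le\beta p_i\qquad\text{for all } i.$$
*Its* distortion *is $r=\beta/\alpha$. An algorithm receives $P$ in advance. Depending on the variant, it also receives both factors, only $\alpha$, only $\beta$, only $r$, or nothing. In step $i$ it learns $x_i$ and irrevocably packs or rejects item $i$. The total packed size may not exceed 1.*

We write $\mathrm{ALG}$ for the gain of the algorithm and $\mathrm{OPT}$ for the optimal gain. The problem of [7] is the variant in which $\alpha=1$ and $\beta=\frac{1+\delta}{1-\delta}$ are both known. Withholding $\delta$ in their definition gives the variant in which only $\alpha$ is known.

If $\alpha$ is known, we rescale the predictions so that $\alpha=1$. If only $\beta$ is known, we rescale so that $\beta=1$ and then replace $p_i$ by $\min\{p_i,1\}$, which preserves $\alpha p_i\le x_i\le p_i$. In both cases all predictions are then at most 1.

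An algorithm that does not know $r$ has to be judged at all distortions at once.

▶ **Definition 2.** *A* profile *is a nondecreasing function $f\colon[1,\infty)\to[1,\infty]$. Its* slope *is $\limsup_{r\to\infty}f(r)/r$. An algorithm* attains *$f$ if $\mathrm{OPT}/\mathrm{ALG}\le f(r)$ for every $r$ and every instance of distortion $r$. Its* consistency *is the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over the instances with $r=1$.*

For an index $i$ and a number $t>0$, let
$$S_i(t)=\sum_{l>i,\ p_l<t}p_l$$
be the predicted total size of the later items that are predicted to be smaller than $t$.

With a profile $f$ we associate the nondecreasing function $h(t)=1/f(1/t)$ on $(0,1]$, where $1/\infty=0$, and we put $h(0)=0$. We write $h^j$ for its $j$-th iterate, with $h^0(t)=t$, and define
$$\Lambda(f)=\sup_{0<t\le1}\ \frac1t\,\min\Big\{1,\ \sum_{j\ge0}h^j(t)\Big\}.$$
For example, $f(r)=\lambda r$ with $\lambda>1$ gives $h(t)=t/\lambda$ and $\Lambda(f)=\lambda/(\lambda-1)$.

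## 3 Related Work and Our Contributions

The closest work is that of Gehnen, Lotze and Rossmanith [7], where both factors are known. In our notation, they show that no algorithm has a ratio below 2 for any $r>1$ [7, Theorem 13], and that 2 is attainable for $r\le4/3$. For larger $r$ they give partially matching bounds.

Their Lemmata 4 and 5 already yield the ratio $r+1$, which serves as our benchmark. With $\alpha=1$, an item predicted to be at least $1/(r+1)$ is sufficient on its own. If there is no such item, greedy packing takes every item or gains at least $1/(r+1)$. Balabán et al. [4] later treated estimates of known additive accuracy, with and without removal. Learning-augmented algorithms for the simple knapsack problem were given by Xu and Zhang [10].

Azar, Leonardi and Touitou studied flow time scheduling, first with known distortion [2] and then with *distortion-oblivious* algorithms [3]. The latter notion is our variant in which nothing is known. They require $\alpha\le1\le\beta$. Our lower bounds respect this requirement, and our upper bounds do not need it.

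Prescribing the ratio as a function of the error, and asking which such profiles are feasible, was proposed by Angelopoulos et al. [1] for one-way trading. Starting a greedy algorithm late is an idea from the 2-competitive randomized algorithm of Böckenhauer et al. [5]. That algorithm needs no predictions, which is why we consider only deterministic algorithms. Our use of geometrically growing thresholds is a form of the doubling method [6].

Our results are collected in Table 1. We are not aware of earlier bounds for any row but the first.

**Table 1** Deterministic competitive ratios, by what is known in addition to the predictions.

| Known | Attainable | Not attainable | Proofs |
|---|---|---|---|
| $\alpha$ and $\beta$ | $r+1$ | a ratio below $r$, at any $r$ | [7], Lem. 11 |
| only $\beta$ | $r+\varphi$ | $r+a$ with $a<\varphi$ | Thms. 8, 14 |
| only $\alpha$ | $\lambda r+a$ with $a\ge1$, $\lambda>1$ and $(\lambda-1)(\lambda+a-1)\ge1$ | every other profile $\lambda r+a$ with $a\ge1$; every profile of slope 1 | Cor. 10, Thm. 12 |
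| $\alpha$ and a bound $R>1$ on $r$ | $r+\sqrt{R/e}+1$ on $[1,R]$ | $r+a$ on $[1,R]$ with $a<\sqrt{R/e}-\frac12$ | Cors. 10, 16 |
| only $r$ | $\kappa r+1$ | a ratio below $\kappa r$, at any $r\ge\kappa^4\approx3.03$ | Thms. 7, 13 |
| nothing | $\varphi r+1$ | every profile of slope below $\varphi$ | Thms. 6, 12 |

Thus the two ends of a predicted interval play very different roles. Hiding the lower end costs an additive constant, while hiding the upper end rules out even $r+o(r)$. The least $\lambda$ for which $\lambda(r+1)$ is attainable is $3/2$ if only $\alpha$ is known, and $\varphi$ if nothing is known. In the latter variant, every attainable profile of slope $\varphi$ is at least $\varphi r+1$ at every $r$.

If only $\alpha$ is known, we prove more:

- For $C\ge2$, the best slope compatible with consistency $C$ is exactly $C/(C-1)$.
- Whenever any algorithm attains a profile $f$, an explicit threshold algorithm attains $r\mapsto f(r+1)$.
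- For right-continuous profiles with $f(r)\ge f(1)+r-1$, the condition $\Lambda(f)\le f(1)$ is necessary for attaining $f$ and sufficient for attaining $r\mapsto f(r+1)$.

Section 4 introduces the scheme behind all our algorithms. Sections 5 and 6 contain the upper and lower bounds, and Section 7 lists open questions.

## 4 Structural Observations

Our algorithms wait until it is safe to start and then pack greedily. They differ in a rule that says when a later prediction $t$ *threatens* the current item $i$. The rule may use only information available in step $i$.

**Algorithm 1** Delayed greedy packing, for a given threat rule.

```
1: for i = 1, ..., n do
2:     if some t in {p_(i+1), ..., p_n} threatens item i then
3:         Reject item i.
4:     else
5:         Set s := i. Pack item s and every later item that fits. END
```

The last item is never threatened, so $s$ is always defined. A run is *blocked* if some item after $s$ does not fit, and *unblocked* otherwise. The first lemma gives two bounds on the gain of a blocked run.

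▶ **Lemma 3.** *In a blocked run there is a number $t\in\{p_{s+1},\dots,p_n\}$ that does not threaten item $s$ and satisfies*
$$\mathrm{ALG}>1-\beta t\qquad\text{and}\qquad\mathrm{ALG}\ge x_s+\alpha S_s(t).$$

**Proof.** Let $t$ be the smallest prediction of an item after $s$ that does not fit. This item has size at most $\beta t$, which gives the first inequality. Item $s$ and all later items with prediction below $t$ are packed, which gives the second. By the choice of $s$, the number $t$ does not threaten item $s$. ◀

In an unblocked run, the algorithm loses at most $X=\sum_{i<s}x_i$, so
$$\mathrm{OPT}\le\mathrm{ALG}+X.$$
If $s=1$, the run is optimal. We therefore assume $s>1$ whenever we analyze an unblocked run. The second lemma bounds $X$ by a chain of threats.

▶ **Lemma 4.** *In an unblocked run with $s>1$, there are indices $1=i_1<\dots<i_k<s$ and predictions $w_1,\dots,w_k$ such that $w_m$ threatens item $i_m$ and the following holds. With $\hat x_m=x_{i_m}$, $\hat p_m=p_{i_m}$ and $\hat S_m=S_{i_m}(w_m)$,*
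$$\hat p_m\ge w_{m-1}\ \ (m\ge2),\qquad \mathrm{ALG}\ge\alpha w_k,\qquad X\le\sum_{m=1}^k\big(\hat x_m+\beta\hat S_m\big).$$

**Proof.** Given $i_m<s$, let $w_m$ be the prediction of a later item that threatens it. Let $i_{m+1}$ be the first index strictly between $i_m$ and $s$ whose prediction is at least $w_m$. If there is none, stop with $k=m$ and put $i_{k+1}=s$.

Every item strictly between $i_m$ and $i_{m+1}$ has prediction below $w_m$. These items therefore have total size at most $\beta\hat S_m$, which bounds $X$. Some item after $i_k$ has prediction $w_k$. Since the construction stopped, its index is at least $s$, so it is packed. ◀

The third lemma shows that one particular threat must be respected by *every* algorithm.

▶ **Lemma 5.** *Consider an algorithm that is given neither $\beta$ nor $r$ and attains $f$ on the instances with $\alpha=1$. Let all predictions be at most 1, and let $t\in\{p_{i+1},\dots,p_n\}$. Suppose that $p_l\le x_l\le p_l/t$ for all $l\le i$ and that*
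$$x_i+S_i(t)<h(t).$$
*If the algorithm has rejected items $1,\dots,i-1$, it also rejects item $i$.*

**Proof.** Suppose that it packs item $i$. For $l>i$, reveal $x_l=p_l$ if $p_l<t$, and $x_l=1$ otherwise. This is an instance with $\alpha=1$ and $\beta=1/t$. At least one later item has size 1, so $\mathrm{OPT}=1$. None of these items fits next to item $i$. Hence $\mathrm{ALG}\le x_i+S_i(t)<1/f(1/t)$, a contradiction. ◀

## 5 Upper Bounds

We begin with an algorithm that knows only the predictions.

▶ **Theorem 6.** *If nothing is known about $\alpha$ and $\beta$, the profile $\varphi r+1$ is attainable.*

**Proof.** Let $t$ threaten item $i$ if $p_i+S_i(t)<t/\varphi$.

In a blocked run, Lemma 3 gives $\mathrm{ALG}\ge\alpha(p_s+S_s(t))\ge\alpha t/\varphi$. Hence
$$\mathrm{OPT}\le1<\mathrm{ALG}+\beta t\le(1+\varphi r)\,\mathrm{ALG}.$$

In an unblocked run, Lemma 4 gives $w_{m-1}\le\hat p_m<w_m/\varphi$ for $m\ge2$. Therefore
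$$X\le\beta\sum_{m=1}^k(\hat p_m+\hat S_m)\le\beta\sum_{m=1}^k\frac{w_m}{\varphi}\le\beta w_k\sum_{j\ge1}\varphi^{-j}=\varphi\beta w_k\le\varphi r\,\mathrm{ALG}.\qquad◀$$

If $r$ is known, every revealed item gives an upper bound on $\beta$, namely $rx_i/p_i$. The next algorithm uses these bounds to dismiss threats that can no longer be carried out.

▶ **Theorem 7.** *If only $r$ is known, the profile $\kappa r+1$ is attainable.*

**Proof.** Put $c=\kappa r+1$ and $\gamma_i=\min_{l\le i}x_l/p_l$, so that $\alpha\le\gamma_i\le\beta$. Let $t$ threaten item $i$ if
$$c\gamma_it>\kappa\qquad\text{and}\qquad cx_i+\frac{\kappa}{t}S_i(t)<1.\tag{1}$$

Suppose that a blocked run has $\mathrm{ALG}<1/c$. Lemma 3 gives $\beta t>1-1/c=\kappa r/c$, that is, $c\alpha t>\kappa$. The first condition of (1) thus holds for $i=s$, so the second fails. Then
$$c\,\mathrm{ALG}\ge cx_s+c\alpha S_s(t)\ge cx_s+\frac\kappa tS_s(t)\ge1,$$
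a contradiction.

Now consider an unblocked run. Since $x_i\ge\gamma_ip_i$, the first condition of (1) implies $cx_i>\kappa p_i/t$. Together with the second, this yields
$$\hat p_m+\hat S_m<w_m/\kappa.\tag{2}$$
Put $w_0=1/(c\beta)$ and $d_m=w_m/\kappa-w_{m-1}$. We claim that, for $1\le m\le k$,
$$d_m>0\qquad\text{and}\qquad\hat x_m+\beta\hat S_m\le\beta(w_0+d_m).$$

For $m=1$, condition (1) gives $c\beta w_1>\kappa$, so $d_1>0$. By (2), $\hat x_1+\beta\hat S_1\le\beta w_1/\kappa=\beta(w_0+d_1)$. For $m\ge2$, condition (1) gives $\hat x_m<1/c=\beta w_0$. Moreover, (2) and $\hat p_m\ge w_{m-1}$ give $0\le\hat S_m<d_m$. This proves the claim.

From $w_m=\kappa(w_{m-1}+d_m)$ we obtain $w_k\ge\kappa^kw_0+\sum_md_m$. We also have $k\le\kappa^{k+1}$ for every integer $k\ge1$. Indeed, $k^5\le4^{k+1}$ holds for $k\le4$, and $(k+1)/k\le5/4<\kappa$ for $k\ge4$. Consequently
$$X\le\beta\Big(kw_0+\sum_{m=1}^kd_m\Big)\le\kappa\beta w_k\le\kappa r\,\mathrm{ALG}.\qquad◀$$

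If the predictions are upper bounds on the sizes, only an item predicted to be close to 1 can fail to fit into a nearly empty knapsack. This limits the loss to an additive constant.

▶ **Theorem 8.** *If only $\beta$ is known, the profile $r+\varphi$ is attainable.*

**Proof.** Recall that $\beta=1$, $\alpha=1/r$ and $p_i\le1$. Let $t$ threaten item $i$ if
$$1-p_i-S_i(t)>\varphi\max\{1-t,\ x_i\}.$$

In a blocked run, Lemma 3 gives $\mathrm{ALG}\ge\max\{1-t,x_s\}$ and $r\,\mathrm{ALG}\ge p_s+S_s(t)$. Since $t$ does not threaten item $s$,
$$1\le p_s+S_s(t)+\varphi\max\{1-t,x_s\}\le(r+\varphi)\,\mathrm{ALG}.$$

In an unblocked run, put $D_m=1-\hat p_m-\hat S_m$. The threat rule gives $D_m>\varphi(1-w_m)$ and $\hat x_m<(1-\hat p_m)/\varphi$. We have $\hat x_1+\hat S_1\le1-D_1$. For $m\ge2$, the identity $1+1/\varphi=\varphi$ gives
$$\hat x_m+\hat S_m<\varphi(1-\hat p_m)-D_m\le\varphi(1-w_{m-1})-D_m<D_{m-1}-D_m.$$
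The sum in Lemma 4 telescopes, and
$$X\le1-D_k<1-\varphi(1-w_k)\le w_k\le r\,\mathrm{ALG}.$$
The ratio of such a run is thus at most $r+1$. ◀

Theorem 8 also covers centered predictions, where $x_i\in[(1-\delta)p_i,(1+\delta)p_i]$ for an unknown $\delta<1$. We may take $\alpha=1-\delta$ and the known value $\beta=2$, which gives the ratio $\frac{1+\delta}{1-\delta}+1+\varphi$.

We turn to the variant in which only $\alpha=1$ is known. Given a profile $f$, the algorithm $A_f$ first checks whether some prediction is at least $1/2$. If so, it packs one such item and nothing else. Otherwise it runs Algorithm 1 with the rule suggested by Lemma 5: $t$ threatens item $i$ if $x_i+S_i(t)<h(t)$.

▶ **Theorem 9.** *Let only $\alpha$ be known, and let $f$ be a profile with $f(r)\ge r$ for all $r$.*

1. *$A_f$ attains $\max\{f(r+1),\ \Lambda(f)+r-1\}$, and its consistency is at most $\max\{2,\Lambda(f)\}$.*
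2. *If $f(r)=\lambda r$, the term $f(r+1)$ may be replaced by $\lambda r+1$.*
3. *If any algorithm for this variant attains $f$, then $A_f$ attains $r\mapsto f(r+1)$.*

**Proof.** The assumption on $f$ means that $h(t)\le t$. If some prediction is at least $1/2$, the ratio is at most 2, which satisfies all three claims. We thus assume that all predictions are below $1/2$.

In a blocked run, Lemma 3 gives $\mathrm{ALG}\ge h(t)$ and $1<\mathrm{ALG}+rt$. If $\mathrm{ALG}\ge t$, then $1/\mathrm{ALG}<r+1\le f(r+1)$. Otherwise $1/t<r+1$, and $1/\mathrm{ALG}\le f(1/t)\le f(r+1)$. For $r=1$ we also have $\mathrm{ALG}>1-t>1/2$. For $f(r)=\lambda r$ we have $t\le\lambda\,\mathrm{ALG}$, and hence $1<(1+\lambda r)\,\mathrm{ALG}$. All claims therefore hold for blocked runs.

In an unblocked run, put $w_0=0$ and $w=w_k$. The threat rule and $\hat x_m\ge\hat p_m\ge w_{m-1}$ give
$$w_{m-1}+\hat S_m\le\hat x_m+\hat S_m<h(w_m)\le w_m.$$
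It follows that $\sum_m\hat S_m\le w$. Since $h$ is nondecreasing, it also follows that $h(w_m)\le h^{k-m+1}(w)$. Hence
$$X\le\sum_{m=1}^k\Big(h(w_m)+(r-1)\hat S_m\Big)\le\sum_{j\ge1}h^j(w)+(r-1)w.$$
As $\mathrm{ALG}\ge w$, the ratio is at most $\min\{1/w,\ 1+X/w\}\le\Lambda(f)+r-1$. This proves the first two claims.

For the third claim, consider again an unblocked run, and let $b$ be the largest prediction. An item with prediction $b$ is never threatened, because its size is at least $b\ge t\ge h(t)$ for every prediction $t$. It is therefore packed. If $r\ge1/b$, the ratio is at most $1/b\le r\le f(r+1)$.

If $r<1/b$, then $x_l\le p_l/t$ for every item $l$ and every prediction $t$. By Lemma 5, an algorithm attaining $f$ rejects items $1,\dots,s-1$. It thus gains no more than $A_f$, which packs all remaining items. The ratio of $A_f$ is then at most $f(r)$. ◀

We record three consequences, which Section 6 complements with lower bounds.

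▶ **Corollary 10.** *Let $\alpha$ be known and $\beta$ unknown.*

1. *If $a\ge1$, $\lambda>1$ and $(\lambda-1)(\lambda+a-1)\ge1$, then $\lambda r+a$ is attainable.*
2. *For every $C\ge2$, some algorithm has consistency at most $C$ and attains a profile of slope $C/(C-1)$.*
3. *For every $R>1$, some algorithm has ratio at most $r+\sqrt{R/e}+1$ on all instances of distortion $r\le R$.*

**Proof.** For $f(r)=\lambda r$ with $\lambda>1$, the algorithm $A_f$ attains
$$\max\Big\{\lambda r+1,\ \frac{\lambda}{\lambda-1}+r-1\Big\}.$$
The last condition of the first claim is equivalent to $\lambda/(\lambda-1)\le\lambda+a$, so both terms are at most $\lambda r+a$. For the second claim, choose $\lambda=C/(C-1)$, so that $\Lambda(f)=C$.

For the third claim, put $g=\sqrt{R/e}$. Let $f(r)=r+g$ for $r\le R+1$ and $f(r)=\infty$ otherwise. Write $t=1/z$. For $j\ge1$, we have $h^j(t)=1/(z+jg)$ if $z+jg\le R+1+g$, and $h^j(t)=0$ otherwise. If $z>R+1$, all these terms vanish. Otherwise, comparison with an integral and the inequality $z\ln(K/z)\le K/e$ give
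$$z\sum_{j\ge1}h^j(t)\le\frac zg\ln\frac{R+1+g}{z}\le\frac{R+1+g}{eg}=g+\frac{1+g}{eg}\le g+1.$$
The last step uses $g>e^{-1/2}>1/(e-1)$. Thus $\Lambda(f)\le g+2$, and Theorem 9 bounds the ratio by $r+g+1$ for $r\le R$. ◀

## 6 Lower Bounds

The decisions of a deterministic algorithm depend only on what it has been told. An adversary may therefore fix the hidden factors at the end of the sequence, provided that they agree with all revealed sizes.

We first record a simple bound that holds in every variant. Finer bounds for known factors are given in [7].

▶ **Lemma 11.** *Even if $\alpha$ and $\beta$ are known, every attainable profile satisfies $f(r)\ge r$ for all $r$.*

**Proof.** Let $\alpha=1$ and $\beta=r$. Announce $N$ items with prediction $1/(rN)$, followed by one with prediction $1/r$. Reveal the first $N$ items with size $1/N$ until one is packed.

If one is packed, reveal the remaining small items at their predicted size and the last item with size 1. Then $\mathrm{ALG}\le1/N+1/r$. If none is packed, reveal the last item with size $1/r$, so that $\mathrm{ALG}\le1/r$. In both cases $\mathrm{OPT}=1$. Let $N\to\infty$. ◀

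The next bound uses geometrically increasing predictions. An algorithm with a small slope has to let all but the last item pass.

▶ **Theorem 12.** *Let an algorithm attain a profile $f$ of finite slope $\lambda$.*

1. *If it knows only $\alpha$, then $\lambda>1$ and its consistency is at least $\lambda/(\lambda-1)$.*
2. *If it knows nothing, then $\lambda\ge\varphi$ and $f(r)\ge1+r/(\lambda-1)$ for every $r\ge1$.*

**Proof.** By Lemma 11, $\lambda\ge1$. Fix $q>\lambda$. Choose $t>0$ so small that $tq/(q-1)\le1$ and $h(t')>t'/q$ for all $0<t'\le t$. Announce
$$P=\big(tq^{-k},\ \dots,\ tq^{-1},\ t\big)$$
and reveal the first $k$ items at their predicted sizes. For $i\le k$ we have $S_i(p_{i+1})=0$ and $x_i=p_{i+1}/q<h(p_{i+1})$. By Lemma 5, the algorithm rejects these $k$ items in either variant.

Reveal the last item with size $t/r$, where $r=1$ in the first variant and $r\ge1$ is arbitrary in the second. This is an instance with $\alpha=1/r$ and $\beta=1$. All items fit together, so
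$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge1+r\sum_{j=1}^kq^{-j}.$$
As $k\to\infty$, the right side tends to $1+r/(q-1)$.

A profile of finite slope is finite everywhere. Letting $q\downarrow\lambda$ thus shows that $\lambda>1$ and gives both bounds on the ratio. In the second variant, dividing by $r$ and letting $r\to\infty$ gives $\lambda\ge1/(\lambda-1)$, that is, $\lambda\ge\varphi$. ◀

The profile $\lambda r+a$ has slope $\lambda$ and value $\lambda+a$ at $r=1$. Part 1 therefore shows that the conditions on $\lambda$ in the first claim of Corollary 10 are necessary. It also shows that the slope in the second claim is optimal. For $\lambda=\varphi$, part 2 reads $f(r)\ge\varphi r+1$, which matches Theorem 6 at every $r$.

If $r$ is known, the adversary can no longer enlarge the range of errors. It can still move this range downwards while presenting several items of equal size. Four such items are the best choice, as the proof of Theorem 7 suggests.

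▶ **Theorem 13.** *Let $r\ge\kappa^4$. If only $r$ is known, no algorithm has a ratio below $\kappa r$.*

**Proof.** Put $y=1/(\kappa r)$. Since $\kappa^5=4$, we have $4y\le1$. Announce
$$P=\big(y,\ \kappa y,\ \kappa^2y,\ \kappa^3y,\ \kappa^4y\big)$$
and reveal the first four items with size $y$ until one is packed. Such an item $l$ has $x_l/p_l=\kappa^{1-l}$.

**Case 1: The first packed item is $i\le4$.** Reveal all later items with size 1, and set $\alpha=\kappa^{1-i}$ and $\beta=r\alpha$. As $r\ge\kappa^3$, we have $\alpha\le1\le\beta$. For $l\le i$, the quotient $x_l/p_l$ lies in $[\alpha,1]$. For $i<l\le5$, it equals $r\kappa^{2-l}$ and lies in $[1,\beta]$. The instance is thus valid, with $\mathrm{OPT}=1$ and $\mathrm{ALG}=y$. The ratio is $\kappa r$.

**Case 2: The first four items are rejected.** Set $\alpha=1/r$ and $\beta=1$, and reveal $x_5=p_5/r$. The instance is valid because $\kappa^{-3}\ge1/r$. Now $\mathrm{OPT}\ge4y$ and $\mathrm{ALG}\le\kappa^4y/r$. The ratio is at least $4r/\kappa^4=\kappa r$. ◀

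For known $\beta$, we let the predictions increase towards 1 while the sizes decrease geometrically. Packing any of these items early is too costly, but together they fill the knapsack exactly.

▶ **Theorem 14.** *If only $\beta$ is known, no profile $r+a$ with $a<\varphi$ is attainable.*

**Proof.** We may assume $1<a<\varphi$. Then $\sum_{j\ge1}a^{-j}=1/(a-1)>a$, so there is a $k$ with $\sum_{j=1}^{k-1}a^{-j}>a$. By continuity, some $q>a$ satisfies $\sum_{j=1}^{k-1}q^{-j}=q$. Define
$$y_i=\frac{q^{1-i}}{1+q}\quad(1\le i\le k),\qquad\text{so that}\qquad\sum_{i=1}^ky_i=1.$$
Choose $\varepsilon>0$ so small that
$$q-\frac{2\varepsilon}{y_k}>a\qquad\text{and}\qquad\frac{y_k-2\varepsilon}{2\varepsilon}>a.\tag{3}$$
Put $y_0=q/(1+q)$ and $y_{k+1}=2\varepsilon$. Announce $\beta=1$ and
$$p_i=1-y_{i-1}+\varepsilon\qquad(1\le i\le k+2).$$
The $y_i$ decrease, while the predictions increase from $p_1=y_1+\varepsilon$ to $p_{k+2}=1-\varepsilon$. Hence the quotients $p_i/y_i$ exceed 1 and increase with $i$. For $i\le k+1$, reveal item $i$ with size $y_i$ until an item is packed.

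**Case 1: The first packed item is $i\le k+1$.** Reveal all later items at their predicted sizes. Each has size at least $p_{i+1}>1-y_i$, so none of them fits. The instance is valid with $r=p_i/y_i$. Since $\mathrm{OPT}\ge1-\varepsilon$,
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}-r\ge\frac{1-\varepsilon-p_i}{y_i}=\frac{y_{i-1}-2\varepsilon}{y_i}>a.$$
The last step uses the first inequality of (3) for $i\le k$ and the second for $i=k+1$.

**Case 2: The first $k+1$ items are rejected.** Choose $r\ge\max\{p_{k+1}/y_{k+1},\ a/\varepsilon\}$ and reveal the last item with size $(1-\varepsilon)/r$. The instance is valid with $\alpha=1/r$. The first $k$ items give $\mathrm{OPT}=1$, so the ratio is at least $r/(1-\varepsilon)>r+\varepsilon r\ge r+a$. ◀

Finally, we extend part 1 of Theorem 12 to profiles of arbitrary shape. The geometric sequence is replaced by the iterates of $h$.

▶ **Theorem 15.** *If an algorithm knows only $\alpha$ and attains a right-continuous profile $f$, then its consistency is at least $\Lambda(f)$. In particular, $\Lambda(f)\le f(1)$.*

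**Proof.** The function $h$ is left-continuous, and $h(t)\le t$ by Lemma 11. Fix $t\in(0,1]$ and an integer $k\ge0$ with
$$h^k(t)>0\qquad\text{and}\qquad\sum_{j=0}^kh^j(t)\le1.\tag{4}$$
Let $t_0=t$ and $t_j=(1-\varepsilon)h(t_{j-1})$ for $1\le j\le k+1$. By induction and left-continuity, $t_j$ tends to $h^j(t)$ from below as $\varepsilon\downarrow0$. Take $\varepsilon$ so small that $t_k>0$, and announce
$$P=\Big(\underbrace{\tfrac{t_{k+1}}N,\dots,\tfrac{t_{k+1}}N}_{N\text{ items}},\ t_k,\ \dots,\ t_1,\ t_0\Big).$$
The first $N$ items are omitted if $t_{k+1}=0$. Reveal every item at its predicted size.

Each of the $N$ small items satisfies $x_i+S_i(t_k)\le t_{k+1}<h(t_k)$. For $1\le j\le k$, the item of size $t_j$ satisfies $x_i+S_i(t_{j-1})=t_j<h(t_{j-1})$. By Lemma 5, all items but the last are rejected, so $\mathrm{ALG}\le t$.

By (4), the items $t_0,\dots,t_k$ fit together. Adding small items greedily shows that $\mathrm{OPT}\ge\min\{1,\sum_{j=0}^{k+1}t_j\}-1/N$. Letting $N\to\infty$ and $\varepsilon\downarrow0$, we see that the consistency is at least
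$$\frac1t\min\Big\{1,\ \sum_{j=0}^{k+1}h^j(t)\Big\}.$$

Condition (4) holds for $k=0$. If it holds for all $k$, let $k\to\infty$. Otherwise take the largest $k$ for which it holds. Then either $h^{k+1}(t)=0$ or the displayed sum exceeds 1. In each case we may extend the sum over all $j\ge0$. Taking the supremum over $t$ completes the proof. ◀

Theorems 9 and 15 together give the criterion announced in Section 3. Let $f$ be right-continuous with $f(r)\ge f(1)+r-1$. If $\Lambda(f)>f(1)$, then $f$ is not attainable. If $\Lambda(f)\le f(1)$, then $r\mapsto f(r+1)$ is.

The shift cannot simply be dropped. The profile equal to $r+\frac12$ on $[1,\frac32)$ and infinite elsewhere has $\Lambda(f)\le\frac32=f(1)$, but it violates the lower bound of 2 from [7, Theorem 13].

Our last bound concerns the setting of [7] itself. The algorithm is given a valid error bound $R$, but it is also expected to do well when the actual error is smaller.

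▶ **Corollary 16.** *Let $R>1$. If an algorithm knows only $\alpha$ and $R$, and has ratio at most $r+a$ on all instances of distortion $r\le R$, then $a\ge\sqrt{R/e}-\frac12$.*

**Proof.** By [7, Theorem 13], $r+a\ge2$ for all $1<r\le R$, so $a\ge1$. This settles the case $R<e$.

Otherwise put $z=R/e\ge1$. Let the algorithm reject every item from the moment it observes that the bound $R$ is violated. It then attains the right-continuous profile $f$ that equals $r+a$ on $[1,R)$ and is infinite elsewhere.

Let $J$ be the least integer with $z+Ja\ge R$. Then $h^j(1/z)=1/(z+ja)$ for $0\le j\le J$, and
$$\sum_{j=0}^{J-1}\frac1{z+ja}\ge\frac1a\ln\frac{z+Ja}{z}\ge\frac1a.$$
Theorem 15 gives $1+a\ge\Lambda(f)\ge z/a$. Hence $(a+\frac12)^2>a(a+1)\ge R/e$. ◀

## 7 Open Problems

If only $r$ is known, our bounds differ by an additive 1 for $r\ge4^{4/5}$, and Theorem 13 does not cover smaller $r$. The exact ratio remains open. If only $\alpha$ is known, $A_f$ is optimal up to a shift by 1 for every attainable profile, but our explicit criterion assumes $f(r)\ge f(1)+r-1$. It would be interesting to remove this assumption, and to describe all attainable profiles when only $\beta$ or nothing is known.

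The same questions can be asked for the additive errors and the removable items of [4]. In particular, we do not know whether the asymmetry between lower and upper estimates persists there.
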